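# Localization of the global maximizer in the δ-Lipschitz framework: a correction and a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the localization theorem of Sergeyev, Candelieri, Kvasov, and Perego for safe maximization of a Lipschitz function observed with noise bounded by $\delta$. The theorem asserts that their method eventually discards every local maximizer except the global one. First, it is shown that the theorem cannot be proved as printed: it fails for a function with three linear pieces, even if every observation is exact. Then, two correct versions are proved. Under the original hypotheses, one chain of inequalities gives an explicit bound on the number of trials placed away from the global maximizer. The original conclusion holds almost surely if, in addition, the noise values are independent and have a common continuous distribution whose support contains $\pm\delta$. The condition on the support is necessary, and continuity cannot simply be omitted.

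**Keywords:** safe global optimization; Lipschitz condition; bounded noise; Piyavskii–Shubert algorithm; localization.

## 1 Introduction

When a physical system is tuned by experiment, measurements are costly and inexact, and a poor setting can cause damage. Safe global optimization therefore allows trials only at points known beforehand to give values above a threshold. Sergeyev, Candelieri, Kvasov, and Perego [1] proposed a two-phase method for univariate Lipschitz problems of this kind. The first phase grows a safe interval. The second runs on it a noisy variant of the algorithm of Piyavskii [2] and Shubert [3], and discards the points where a majorant lies below the best observed value. The main convergence result, Theorem 4 of [1], says that a sufficiently dominant global maximizer is eventually the only local maximizer left.

The points that survive such a test have been studied for other sampling rules, both without noise [4] and with averaged noisy observations [5]. The work closest to this paper is that of Bouttier, Cesari, Ducoffe, and Gerchinovitz [6]. They analyze the Piyavskii–Shubert algorithm, with exact or perturbed evaluations, by showing that poor trials must lie far apart. Lemma 2 below is their argument (see [6, Section 3.1]) in the present notation. The assumption that the noise comes arbitrarily close to its bounds is also not new. It is used in set-membership identification [7] and in Lipschitz interpolation [8]. We know of no other proof of Theorem 4 of [1], and of no earlier correction.

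Our aim is a simpler proof of that theorem. **This is impossible at its printed strength, because the statement is false for noise that is merely bounded.** We therefore prove its conclusion, for the unchanged algorithm, under one added hypothesis on the noise. The hypothesis covers the uniform distribution on $[-\delta,\delta]$. The proof works directly with the cones that form the majorant. It needs neither the interval characteristics and shrinking subintervals of [1] nor the requirement that $L$ exceed the least Lipschitz constant. No result of [1]–[8] is used.

Section 2 states the problem and gives the counterexample. Section 3 records a property of the safe region. Section 4 proves the two positive results, and Section 5 draws conclusions.

## 2 Statement of the problem and a counterexample

Let $f$ satisfy

$$|f(x)-f(y)|\le L|x-y|,\qquad x,y\in D=[a,b], \tag{1}$$

and let $h$ be the safety threshold. Evaluations are numbered in the order of their execution, repetitions included. The $i$-th one, at the trial point $x_i$, returns

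$$g_i=f(x_i)+\xi_i,\qquad |\xi_i|\le\delta .$$

The two phases in [1] share an accuracy parameter $\varepsilon$ (see line 4 of Algorithm 2 there). We describe them for $\varepsilon=0$, the case considered in the theorem.

**Phase 1** starts from a given safe point and evaluates the function at the ends of the current interval. If the step $(g_i-2\delta-h)/L$ is positive, the end $x_i$ is moved outwards by this amount, but not beyond $D$. An end lying inside $D$ is abandoned only after evaluations there have given no positive step. As in [1, Section 4], we suppose that this phase has stopped, after $k_0$ evaluations, with a closed interval $\widehat\Omega$ whose ends are trial points.

**Phase 2** uses the cones, the majorant, and the record value

$$\gamma_i(x)=g_i+2\delta+L|x-x_i|,\qquad \Gamma_k=\min_{i\le k}\gamma_i,\qquad g_k^*=\max_{i\le k}g_i \tag{2}$$

(formulas (20), (21), and (32) of [1]). When $\varepsilon=0$ and the allowed number of repetitions is $\nu=\infty$, it never stops and chooses

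$$x_{k+1}\in\arg\max_{x\in\widehat\Omega}\Gamma_k(x),\qquad k\ge k_0, \tag{3}$$

with ties broken by a fixed rule. Rule (3) includes repetitions, since a point whose evaluation has left the majorant unchanged still maximizes it. The discarded set is

$$N_g^k=\{x\in\widehat\Omega:\ \Gamma_k(x)<g_k^*\}.$$

The hypotheses of Theorem 4 of [1] are the following.

i. The function $f$ satisfies (1).

ii. It has a unique global maximizer $X^*$ over $\widehat\Omega$. For some $\Delta>0$, every other local maximizer $x'\in\widehat\Omega$ satisfies $f(X^*)>f(x')+2\delta+\Delta$.

iii. The parameters are $\varepsilon=0$ and $\nu=\infty$.

Its conclusion is:

> **(C)** For all sufficiently large $k$, the only local maximizer of $f$ in $\widehat\Omega\setminus N_g^k$ is $X^*$.

The obstacle to (C) is that a peak of the majorant can be too low ever to be sampled and yet too high to be discarded.

**Theorem 1.** *Let $\delta,\Delta>0$, let $-\delta\le u\le v\le\delta$, and let $0\le r\le 2\delta-(v-u)$. There is a problem satisfying (i)–(iii) for which (C) fails whenever all $\xi_i$ belong to $[u,v]$ and $\xi_1,\xi_2\le u+r$.*

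*Proof.* Take $L>\max\{2,\,1+2\delta+\Delta\}$, $b=L+2+r$, $c=h+3\delta+Lb$, and

$$f(x)=c+\min\{x,\,|x-2|\},\qquad x\in D=[0,b].$$

This function is 1-Lipschitz. Its local maximizers are $1$ and $b$, with $f(1)=c+1$ and $f(b)=c+L+r$. Start from $x_1=2$. The first step is at least $b$, so Phase 1 adds only the points $x_2=0$ and $x_3=b$ and returns $\widehat\Omega=D$. Thus (i) and (ii) hold with $X^*=b$.

Put $H=f(b)+u+2\delta$ and let $k\ge k_0$. On $[0,2]$ we have

$$\Gamma_k\le\min\{\gamma_1,\gamma_2\}\le c+u+r+2\delta+L=H.$$

Let $z=b-t$ be the midpoint between $b$ and the nearest trial point different from $b$. Then $f(z)=f(b)-t$, and $|z-x_i|\ge t>0$ for all $i\le k$. Hence

$$\gamma_i(z)\ge f(z)+u+2\delta+(L-1)|z-x_i|\ge H+(L-2)t>H .$$

So $\Gamma_k(z)>H$, and rule (3) never selects a point of $[0,2]$. Every trial point therefore satisfies $|x_i-1|\ge1$. Since $f\ge c$, we obtain

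$$\Gamma_k(1)\ge c+u+2\delta+L\ge f(b)+v\ge g_k^*.$$

The local maximizer $1$ is never discarded. ∎

For instance, take $\delta=\Delta=1/2$, $L=3$, and $u=v=r=0$, so that all observations are exact. Then $\Gamma_k(1)=c+4$ and $g_k^*=c+3$ for every $k\ge3$.

The argument in [1] aims to show that trials eventually stay near $X^*$, and it infers (C) from this. The example shows that the inference is invalid: a point need not be discarded just because it is no longer sampled.

**Remark 1.** Just before formula (31) of [1], a new observation is stored as the height of the majorant without the term $2\delta$. This disagrees with definition (2), but adopting it does not save the theorem. In the example take $r=0$, with noise $-\delta$ in Phase 1 and $+\delta$ in Phase 2. Every stored height is then $f(x_i)+\delta$, so the trials and majorants are those given by (2) for $\xi_i\equiv-\delta$. Again $\Gamma_k(1)\ge f(b)+\delta\ge g_k^*$.

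Theorem 1 also indicates what must be assumed. Let the $\xi_i$ be independent and identically distributed, let $[u,v]$ be the smallest interval containing their support, and put $r=2\delta-(v-u)$. If the support misses $\delta$ or $-\delta$, then $r>0$ and the event $\xi_1,\xi_2\le u+r$ has positive probability. This event also has positive probability if there is an atom at $-\delta$. In either case (C) fails with positive probability. We therefore introduce one more hypothesis.

iv. The $\xi_i$ are independent and have a common distribution on $[-\delta,\delta]$ that has no atoms and whose support contains both $-\delta$ and $\delta$.

## 3 The found safe region

Suppose from now on that (i)–(iii) hold, and write

$$f^*=f(X^*),\qquad M=f^*+\delta,\qquad \omega=\{x\in\widehat\Omega:\ f(x)>f^*-2\delta-\Delta\}.$$

By (ii), $X^*$ is the only local maximizer in $\omega$. Since $\widehat\Omega$ depends on the noise, so may the level $M$. The following lemma will confine $M$ to a countable set determined by $f$ and $\delta$.

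**Lemma 1.** *Either $\omega=\widehat\Omega$, or $X^*$ is a local maximizer of $f$ over $D$.*

*Proof.* We may assume that $\widehat\Omega$ is not a single point. If $X^*$ is not a local maximizer over $D$, it is an end of $\widehat\Omega$ lying inside $D$. Some evaluation there gave no positive step, so $f^*\le h+3\delta$.

On the other hand, each $x\in\widehat\Omega$ was covered by a step, that is, $L|x-x_i|\le g_i-2\delta-h$ for some $i$. Hence

$$f(x)\ge g_i-\delta-L|x-x_i|\ge h+\delta\ge f^*-2\delta,$$

and $x\in\omega$. ∎

## 4 Localization of the global maximizer over the safe region

It follows from (1) and (2) that

$$\gamma_i(x)\ge f(x_i)+\delta+L|x-x_i|\ge f(x)+\delta . \tag{4}$$

In particular, $\Gamma_k(X^*)\ge M\ge g_k^*$, so $X^*$ is never discarded. The definition of $\omega$ also gives

$$x_i\notin\omega\quad\Longrightarrow\quad\gamma_i(x_i)\le f(x_i)+3\delta\le M-\Delta . \tag{5}$$

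Both positive results rest on the following count, adapted from [6].

**Lemma 2.** *For every $\eta>0$, at most $1+L(b-a)/\eta$ indices $i>k_0$ satisfy $\gamma_i(x_i)\le M-\eta$.*

*Proof.* If $i<j$ are two such indices, then (3) yields

$$M\le\Gamma_{j-1}(X^*)\le\Gamma_{j-1}(x_j)\le\gamma_i(x_j)\le M-\eta+L|x_j-x_i| .$$

The corresponding points of $[a,b]$ are thus at least $\eta/L$ apart. ∎

This already gives the confinement of trials that the argument in [1] aims at. It comes with an explicit bound and needs no assumption on the noise beyond boundedness.

**Corollary 1.** *Under (i)–(iii), at most $B=1+L(b-a)/\Delta$ evaluations of Phase 2 are executed outside $\omega$. For $k>k_0+B$, every trial that attains the record $g_k^*$ lies in $\omega$.*

*Proof.* The first assertion follows from (5) and Lemma 2. If $k>k_0+B$, Lemma 2 gives $g_k^*+2\delta>M-\Delta$, so the second follows from (5). ∎

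We can now prove the corrected localization theorem. The idea is that the record rises to $M$ while the top of the majorant falls to $M$. A point outside $\omega$ could then survive only if two cones crossed there at exactly the height $M$, and this has probability zero.

**Theorem 2.** *Under (i)–(iv), almost surely*

$$X^*\in\widehat\Omega\setminus N_g^k\subseteq\omega\qquad\text{for all sufficiently large }k.$$

*In particular, (C) holds almost surely.*

*Proof.* **Step 1: the record and the majorant meet at $M$.** Fix $\eta>0$, and let $A_i$ be the event that $i>k_0$ and $f(x_i)\le f^*-2\eta$. It is determined by $\xi_1,\dots,\xi_{i-1}$. It is therefore independent of the event $\xi_i\le-\delta+\eta$, whose probability $p$ is positive. When both occur, $\gamma_i(x_i)\le M-\eta$. Taking expectations in Lemma 2 gives

$$p\sum_i \mathbb P(A_i)\le1+L(b-a)/\eta ,$$

so almost surely only finitely many $A_i$ occur. Using $\eta=1,\frac12,\frac13,\dots$, we get $f(x_i)\to f^*$ almost surely. Since $\widehat\Omega$ is compact and the global maximizer is unique, $x_i\to X^*$.

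By (iv), almost surely $\limsup\xi_i=\delta$ and $\liminf\xi_i=-\delta$. The first equality gives $g_k^*\to M$. Put $\Gamma=\inf_i\gamma_i$. By (3), for $x\in\widehat\Omega$ and $i\ge k_0$,

$$\Gamma(x)\le\Gamma_i(x_{i+1})\le f(x_i)+\xi_i+2\delta+L|x_{i+1}-x_i| .$$

The right-hand side has lower limit $M$. Thus $\Gamma\le M$ on $\widehat\Omega$.

**Step 2: no two cones meet at height $M$.** Fix a number $m$ and indices $i<j$. The equation $\gamma_i(x)=m$ has at most two solutions. These solutions and $x_j$ are determined by $\xi_1,\dots,\xi_{j-1}$, and each solution satisfies $\gamma_j(x)=m$ for just one value of $\xi_j$. As there are no atoms, almost surely no point has $\gamma_i(x)=\gamma_j(x)=m$.

The function $f$ has only countably many local maximum values over $D$, since each is the maximum of $f$ on the intersection of $D$ with an interval having rational ends. Almost surely, then, the preceding statement holds simultaneously for all $i<j$ and all $m$ such that $m-\delta$ is one of these values. By Lemma 1 this includes $m=M$, unless $\omega=\widehat\Omega$, in which case there is nothing to prove.

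**Step 3: all points outside $\omega$ are discarded.** Suppose that $\Gamma(x)=M$ at some $x\in\widehat\Omega\setminus\omega$. By (5), $x$ is not a trial point, so it is interior to $\widehat\Omega$. By (4) and Step 1,

$$\liminf_{i\to\infty}\gamma_i(x)\ge M+L|x-X^*|>M .$$

Hence the infimum $\Gamma(x)$ is attained by some cone $\gamma_j$. By Step 2 it is attained by no other, so the same display gives $\inf_{i\ne j}\gamma_i(x)>M$. Move $x$ slightly away from $x_j$. Then $\gamma_j$ rises above $M$, while the $L$-Lipschitz function $\inf_{i\ne j}\gamma_i$ stays above $M$. This contradicts $\Gamma\le M$.

Thus $\Gamma<M=\lim g_k^*$ on $\widehat\Omega\setminus\omega$, so the sets $N_g^k$ cover this compact set. They are open in $\widehat\Omega$ and increase with $k$. Therefore $N_g^k\supseteq\widehat\Omega\setminus\omega$ for all large $k$. Since $X^*$ is never discarded, the proof is complete. ∎

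**Remark 2.** If Phase 1 is run in another way, for instance with its own positive accuracy, one may regard its interval and observations as fixed input, with both ends evaluated. Corollary 1 is unaffected. In Theorem 2 the level $M$ is then a constant, so Lemma 1 and the countability argument are not needed, and (iv) is required only in Phase 2. The theorem holds provided no two of the initial cones take the value $M$ at the same point. Theorem 1 with $u=-\delta$, $v=\delta$, and $r=0$ shows that some such proviso is needed for fixed input.

## 5 Conclusions

Two properties of the method of [1] have been separated. The first is that its trials concentrate around the global maximizer. This holds under the original hypotheses and follows from one chain of inequalities. The second is that the other local maximizers are discarded, as Theorem 4 of [1] claims. This can fail for bounded noise, however large the gap $\Delta$. It holds almost surely for independent, identically distributed noise without atoms whose support reaches both declared bounds.

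## References

1. Ya. D. Sergeyev, A. Candelieri, D. E. Kvasov, R. Perego: Safe global optimization of expensive noisy black-box functions in the δ-Lipschitz framework. arXiv:1908.06010. (Statements and numbering refer to the arXiv text.)
2. S. A. Piyavskii: An algorithm for finding the absolute extremum of a function. USSR Comput. Math. Math. Phys. 12(4), 57–67 (1972).
3. B. O. Shubert: A sequential method seeking the global maximum of a function. SIAM J. Numer. Anal. 9(3), 379–388 (1972).
4. C. Malherbe, N. Vayatis: Global optimization of Lipschitz functions. arXiv:1703.02628.
5. I. F. Shihab, S. Akter, A. Sharma: Certificate-guided pruning for stochastic Lipschitz optimization. arXiv:2601.20231.
6. C. Bouttier, T. Cesari, M. Ducoffe, S. Gerchinovitz: Regret analysis of the Piyavskii–Shubert algorithm for global Lipschitz optimization. arXiv:2002.02390.
7. E.-W. Bai, H. Cho, R. Tempo: Convergence properties of the membership set. Automatica 34(10), 1245–1249 (1998).
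8. J. W. Huang, S. Roberts, J.-P. Calliess: Lipschitz interpolation: non-parametric convergence under bounded stochastic noise. arXiv:2310.07039.
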